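# On the Sensitivity of Principal Subspaces: Tight Bounds for History-independent Low-rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank-one update of a $d\times d$ positive semi-definite (PSD) matrix can change all $k$ directions of its principal subspace. We determine how many directions must be replaced when a $(1+\epsilon)$-approximate subspace suffices and the algorithm is *history-independent*, meaning that the law of its output depends only on the current matrix. No eigengap or condition number is assumed. For $k\le d/2$ and $\epsilon\le 1/100$, the optimal expected number of replaced directions per update is as follows.

1. *Frobenius norm*: $\Theta(\min\{k,\ \log\frac1\epsilon\log\frac k\epsilon\})$.
2. *Spectral norm*: $\Theta(\min\{k,\ \log\frac1\epsilon\log d\})$, for $\epsilon\ge 1/d$.
3. *All unitarily invariant norms at once*: $\Theta(\min\{k,\ \log\frac1\epsilon\log\frac d\epsilon\})$.

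In particular, a record can be exactly unlearned from an approximate PCA model by a correction of polylogarithmic rank. On the other hand, no history-independent algorithm admits a bound that depends on $\epsilon$ alone.

## 1 Introduction

Let $A$ be a $d\times d$ PSD matrix, such as the Gram matrix of a data set, and suppose we publish a $k$-dimensional approximation of its principal subspace. As records are added and erased, $A$ changes by terms $\pm aa^\top$. Two properties are then desirable. Each update should replace few directions of the subspace, because downstream models are built on those directions. The subspace should also be distributed exactly as if it had been computed from scratch, so that it carries no trace of an erased record.

These goals conflict. The exact top-$k$ eigenspace depends only on the current matrix, but the top eigenspaces of $A$ and $A+aa^\top$ can intersect trivially. Keeping the old subspace until it becomes inaccurate saves changes, but makes the output depend on the past.

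In this paper we determine the best possible trade-off. The upper bound is attained by subspace iteration followed by a small Gaussian perturbation. The iteration takes about $\epsilon^{-1}\log(d/\epsilon)$ steps, yet its outputs on $A$ and $A+aa^\top$ can be coupled to share all but $O(\log\frac1\epsilon\log\frac d\epsilon)$ directions exactly. The matching lower bound holds for every randomized algorithm whose output law depends only on the matrix, regardless of running time.

We have not seen the question posed in exactly this form. The best bound we can extract from earlier work is $O(\epsilon^{-1}\log(d/\epsilon))$. It comes from running subspace iteration from a fixed random start [Halko et al., 2011; Musco and Musco, 2015] and noting that $(A+aa^\top)^\beta-A^\beta$ has rank at most $\beta$. We improve the dependence on $1/\epsilon$ exponentially and show that the logarithm of the dimension is necessary. The question connects three lines of work.

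**Consistent low-rank approximation.** Following work on consistent clustering [Lattanzi and Vassilvitskii, 2017], Woodruff and Zhou [2026] introduced the problem of maintaining a near-optimal subspace with little change. Theirs is the closest earlier work. For insertion-only integer streams they bound the total movement $\sum_t\|P_t-P_{t-1}\|_F^2$ of the projector by $k^{3/2}\epsilon^{-2}$ times polylogarithmic factors. They raise the possibility that a single row forces all $k$ factors to be replaced, and their algorithm limits this on average by remembering when it last recomputed.

Our bounds hold for each individual insertion or deletion and do not use such memory. They count replaced directions, which is the stricter measure: replacing $j$ directions gives $\|P-P'\|_F^2\le 2j$, while a tiny rotation can replace all $k$. We do not address total movement over long insertion-only streams.

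**History independence and sensitivity.** History-independent data structures go back to Micciancio [1997] and Naor and Teague [2001]. The least change that a history-independent algorithm can achieve is an earth mover's distance between output laws. This is the notion of sensitivity studied for graph problems by Varma and Yoshida [2021] and Yoshida and Zhou [2021]. For spectral clustering, Peng and Yoshida [2020] bound average sensitivity in terms of spectral separation.

In numerical analysis, rational Krylov methods approximate the update of a matrix function by a low-rank matrix [Bernstein and Van Loan, 2000; Beckermann et al., 2021]. For spectral projectors this requires a gap at a fixed threshold, and the accumulated approximation depends on the sequence of updates.

**Exact unlearning.** Ginart et al. [2019] require a model after a deletion to have the law of a retrained model. Ullah et al. [2021] achieve this for convex risk minimization by adding noise and using a maximal coupling. Heinzler et al. [2026] obtain approximate unlearning for PCA by perturbing the projector. We use noise and maximal coupling as Ullah et al. do, but the noise only has to hide a polynomially small remainder. The rest of the record's influence, which may be large, is removed by replacing a few directions.

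**Notations.** The eigenvalues of $A$ are $\lambda_1\ge\dots\ge\lambda_d\ge0$, and $A_k$ is a best rank-$k$ approximation. We write $P_{\mathcal U}$ for the orthogonal projector onto $\mathcal U$. For $k$-dimensional subspaces, define the metric
$$\operatorname{dist}(\mathcal U,\mathcal V)=k-\dim(\mathcal U\cap\mathcal V).$$
If $\operatorname{dist}(\mathcal U,\mathcal V)=j$, any orthonormal basis matrix of $\mathcal U$ can be turned into one of $\mathcal V$ by adding a matrix of rank at most $j$.

A $k$-dimensional subspace $\mathcal U$ is *$\epsilon$-accurate* for $A$ in a unitarily invariant norm if
$$\|A^{1/2}(I-P_{\mathcal U})\|\le(1+\epsilon)\|A^{1/2}-A_k^{1/2}\|.$$
When $A=X^\top X$, this is the usual guarantee $\|X-XP_{\mathcal U}\|\le(1+\epsilon)\|X-X_k\|$. A Gaussian matrix has i.i.d. $\mathcal N(0,1)$ entries. TV is total variation distance, and logarithms are natural unless a base is shown.

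## 2 Optimal Sensitivity and Applications

**Definition 2.1.** A *learner* $\mu$ measurably assigns to each PSD matrix $A$ a law $\mu_A$ on $k$-dimensional subspaces. Its *sensitivity* is
$$\operatorname{sens}(\mu)=\sup_{A\succeq0,\ a\in\mathbb R^d}\ \min\ \mathbb E\operatorname{dist}(\mathcal U,\mathcal U'),$$
where the minimum is over couplings of $\mathcal U\sim\mu_A$ and $\mathcal U'\sim\mu_{A+aa^\top}$.

A history-independent algorithm defines a learner, and its consecutive outputs form a coupling. Conversely, a coupling gives rules for insertion and deletion: sample the new subspace conditionally on the old one. Sensitivity is therefore the optimal worst-case expected number of replaced directions for the laws $\mu$.

We now describe our learner. Given $1\le k<d$ and $\epsilon,\delta\in(0,1/2]$, set
$$h=\frac d{\epsilon\delta}\ge8,\qquad \beta=2\left\lceil\frac{10\log h}\epsilon\right\rceil,\qquad \sigma=h^{-17}.$$
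If $\operatorname{rank}(A)\le k$, output a uniformly random $k$-dimensional subspace containing $\operatorname{Range}(A)$. Otherwise, draw independent $d\times k$ Gaussian matrices $G$ and $\Xi$, and proceed as follows.

1. Let $V$ be an orthonormal basis of $\mathcal V=\operatorname{Range}(A^\beta G)$.
2. Let $\mathcal Y=\operatorname{Range}(V+\sigma\Xi)$.
3. Output $\mathcal U=A\mathcal Y$.

The two rules agree almost surely when $\operatorname{rank}(A)=k$. The output law does not depend on the choice of $V$. It is unchanged by scaling $A$, and it is equivariant under orthogonal changes of coordinates.

**Theorem 2.1.** There is an absolute constant $C_0$ such that this learner satisfies the following for every PSD matrix $A$.

1. With probability at least $1-\delta$, the output is $\epsilon$-accurate in all unitarily invariant norms simultaneously.
2. For every $a\in\mathbb R^d$, the laws $\mu_A$ and $\mu_{A+aa^\top}$ have a coupling with
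$$\Pr\left[\operatorname{dist}(\mathcal U,\mathcal U')>C_0\log\frac1\epsilon\,\log\frac d{\epsilon\delta}\right]\le\frac\delta k.\tag{1}$$

**Remark 2.1.** Since $\operatorname{dist}\le k$ always holds, (1) gives $\operatorname{sens}(\mu)=O(\min\{k,\log\frac1\epsilon\log\frac d{\epsilon\delta}\})$.

For the Frobenius norm alone, the ambient dimension can be removed.

**Theorem 2.2.** For $1\le k<d$ and $\epsilon,\delta\in(0,1/2]$, there is a scale-invariant learner that is $\epsilon$-accurate in Frobenius norm with probability at least $1-\delta$. It satisfies (1) with $\log\frac k{\epsilon\delta}$ in place of $\log\frac d{\epsilon\delta}$, for a possibly larger absolute constant.

Both bounds are optimal.

**Theorem 2.3.** There is an absolute constant $c_0>0$ such that the following holds for $1\le k\le d/2$ and $0<\epsilon\le1/100$.

1. If $\mu$ is $\epsilon$-accurate in Frobenius norm with probability at least $0.9$ on every input, then
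$$\operatorname{sens}(\mu)\ge c_0\min\left\{k,\ \log\frac1\epsilon\log\frac k\epsilon\right\}.$$
2. If $\epsilon\ge1/d$ and $\mu$ is $\epsilon$-accurate in spectral norm with probability at least $0.9$ on every input, then
$$\operatorname{sens}(\mu)\ge c_0\min\left\{k,\ \log\frac1\epsilon\log d\right\}.$$

**Remark 2.2.** Approximate history independence does not help. The same lower bounds apply to any update algorithm whose output, after every history ending in $A$, is within TV distance $0.1$ of $\mu_A$ for such a learner $\mu$.

**Corollary 2.1 (Optimal rates).** Let $k\le d/2$ and $\epsilon\le1/100$. Among learners that are $\epsilon$-accurate with probability at least $0.9$, the least sensitivity has the following order.

| Accuracy required in | Optimal sensitivity |
|---|---|
| Frobenius norm | $\min\{k,\ \log\frac1\epsilon\log\frac k\epsilon\}$ |
| Spectral norm, with $\epsilon\ge1/d$ | $\min\{k,\ \log\frac1\epsilon\log d\}$ |
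| Both norms, or all unitarily invariant norms | $\min\{k,\ \log\frac1\epsilon\log\frac d\epsilon\}$ |

We give two applications. All corollaries are proved in Appendix B.

### 2.1 History-independent maintenance

Changing one entry, row or column of a data matrix $X$ changes $X^\top X$ by rank at most two. The next result covers all of these updates.

**Corollary 2.2.** Let $A_0,\dots,A_T$ be PSD matrices, fixed in advance and revealed one at a time, with $\operatorname{rank}(A_t-A_{t-1})\le j$. Given $T\ge1$ and $\epsilon,\delta\in(0,1/2]$, an online algorithm can output subspaces $\mathcal U_t$ whose laws depend only on the current matrix $A_t$. With probability at least $1-\delta$, every output is $\epsilon$-accurate in all unitarily invariant norms, and every update replaces $O(j\log\frac1\epsilon\log\frac{dT}{\epsilon\delta})$ directions.

### 2.2 Exact unlearning for PCA

**Corollary 2.3.** Apply the learner of Theorem 2.2 to the empirical covariance of a data set, centered or not. For any fixed record, there is a deletion rule whose output has exactly the law of the model retrained without that record. The rule changes the stored $d\times k$ orthonormal factor by a matrix of expected rank $O(\log\frac1\epsilon\log\frac k{\epsilon\delta})$.

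The bound does not depend on the sample size, the norm of the record, or the spectrum.

## 3 Proof Sketch of Theorems 2.1 and 2.3

This section states the main lemmas and explains how they fit together. Complete proofs are in Appendix A.

**The upper bound.** For accuracy, we isolate an envelope of eigenvalues around $\lambda_{k+1}$, as in the gap-free analysis of truncated SVD by Du et al. [2017]. The output nearly contains the eigenvectors above the envelope and is nearly orthogonal to those below it. Its position inside the envelope has little effect on the error.

**Lemma 3.1.** With probability at least $1-\delta$, the projector $Q=I-P_{\mathcal U}$ satisfies
$$\lambda_i(QAQ)\le(1+\epsilon/2)^2\lambda_{k+i}+16h^{-4}\lambda_{k+1}\qquad(1\le i\le d-k).$$

For sensitivity, interlacing gives a single threshold that lies between the $k$-th and $(k+1)$-th eigenvalues of both $A$ and $A'=A+aa^\top$. Scale it to $1$. We then replace $x^\beta$ by a rational function of much lower degree. The construction is the multipole expansion of the Fermi–Dirac function [Lin et al., 2009], applied in a multiplicative variable.

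**Lemma 3.2.** Let $\beta\ge2$ be even, let $m\ge1$ be an integer, and put $\alpha=6\beta2^{-m}$. There are real polynomials $r_1,r_2$ of degree at most $q=O(m\log(2+\beta/m))$, without zeros on $[0,\infty)$, such that $r=r_1/r_2$ satisfies
$$|r(x)-x^\beta|\le\alpha\quad(0\le x\le1),\qquad |r(x)^{-1}-x^{-\beta}|\le\alpha\quad(x\ge1).$$

The reference subspaces $\operatorname{Range}(r(A)G)$ and $\operatorname{Range}(r(A')G)$ differ in at most $q$ directions. They depend on the threshold, and hence on the pair $(A,A')$, so they cannot themselves serve as the learner's outputs. They are, however, extremely close to the subspaces computed in step 1. Step 2 turns this closeness into exact equality with high probability.

Write $\nu(\mathcal V)$ for the law of $\mathcal Y$ given $\mathcal V$. For $T\in\mathbb R^{(d-k)\times k}$, write $\Gamma(T)=\{(x,Tx):x\in\mathbb R^k\}$.

**Lemma 3.3.** (a) $\operatorname{TV}\big(\nu(\Gamma(T)),\nu(\Gamma(T'))\big)\le\sqrt k\,\|T-T'\|_2/\sigma$.

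(b) If $\operatorname{dist}(\mathcal W,\mathcal W')\le q$, then $\nu(\mathcal W)$ and $\nu(\mathcal W')$ have a coupling with distance at most $q$ almost surely.

**The lower bound.** We construct two matrices with the same spectrum that are two updates apart, and whose top eigenspaces differ in every direction by a quantified angle. The eigenvalues follow the geometric spacing of Newman [1964].

**Lemma 3.4.** Let $N\ge1$ be an integer, $\ell\ge1$, $\gamma=e^{-\ell}$ and $x_i=\frac12\gamma^{i/N}$. Put
$$C=\operatorname{diag}(1+x_1,\dots,1+x_N,\ 1-x_1,\dots,1-x_N),\qquad s=\frac{\gamma\,e^{-10N/\ell}}{432N^4}.$$
There are vectors $a,b$ and a symmetric orthogonal matrix $S$ such that $C+aa^\top=SCS+bb^\top$, and all singular values of the off-diagonal $N\times N$ blocks of $S$ are at least $s$.

The angle $s$ can be much smaller than the error a learner is allowed, so accuracy alone does not force the learner to follow this rotation. To force it, we repeat the eigenvalues on one side of the threshold $D$ times. The current matrix does not reveal which copy takes part in the update, so only a $1/D$ fraction of the learner's error can fall on that copy. Because the two matrices have the same spectrum, this holds both before and after the updates. We can take $D\approx d/N$ for the spectral norm and $D\approx k/N$ for the Frobenius norm, which produces the factors $\log d$ and $\log k$.

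## 4 Discussion

We close with the limits of these results and the questions they leave.

### 4.1 A single random seed

Our update rules use fresh randomness, and their guarantees are for updates that do not depend on earlier outputs. We have not optimized their running time.

A stronger requirement is that the output be a function of the current matrix and one seed. Setting $\sigma=0$ and keeping $G$ gives such a function. The proof of Lemma 3.1 still applies, and by Lemma C.2 an update replaces at most $\beta+1$ directions. By Theorem 2.3, this is optimal in spectral norm for fixed $\epsilon\le1/100$.

**Question 1.** Can a single seed achieve the bound of Theorem 2.1 as $\epsilon\to0$?

### 4.2 Cases outside the lower bound

Theorem 2.3 concerns output laws that depend only on the matrix. An unlearning algorithm may also depend on the individual retained records, and our symmetry argument does not cover such algorithms. Also, for the spectral norm alone, our bounds do not match when $\epsilon$ is super-polynomially small in $d$.

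**Question 2.** What is the optimal sensitivity in these two settings?

## A Proofs of Theorems 2.1, 2.2 and 2.3

We use standard facts about couplings [Villani, 2009, Chapter 1 and Theorem 5.10]. Couplings with a common marginal can be glued. For a bounded lower semicontinuous cost, an optimal coupling exists. By duality, the optimal cost between two mixtures is at most the average optimal cost between their components, so couplings may be constructed conditionally. These facts apply to the costs $\operatorname{dist}$ and $\mathbf 1\{\operatorname{dist}>L\}$, since $\operatorname{dist}(\mathcal U,\mathcal V)=\operatorname{rank}(P_{\mathcal U}+P_{\mathcal V})-k$ is lower semicontinuous.

### A.1 Proof of Theorem 2.1

Suppose $\operatorname{rank}(A)\ge k$. In an eigenbasis, write $A=\operatorname{diag}(\Lambda_1,\Lambda_2)$, where $\Lambda_1$ holds the top $k$ eigenvalues. Split the rows of $G$ accordingly into $G_1,G_2$, and put $M=G_2G_1^{-1}$. Then
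$$\mathcal V=\Gamma(T_0),\qquad T_0=\Lambda_2^\beta M\Lambda_1^{-\beta}.\tag{2}$$

**Proof of Lemma 3.1.** If $\operatorname{rank}(A)\le k$, then $QAQ=0$. Otherwise scale $A$ so that $\lambda_{k+1}=1$, which gives $\|\Lambda_2\|_2\le1$ and $\|\Lambda_1^{-1}\|_2\le1$. By Lemma C.3, with probability at least $1-3h^{-2}\ge1-\delta$ we have $\|M\|_2\le h^6$ and $\|\Xi\|_2\le h^2$. Assume this event.

*Effect of the noise.* Let $V_1$ be the top $k\times k$ block of $V$. Orthonormality gives $V_1^{-\top}V_1^{-1}=I+T_0^\top T_0$, so $\|V_1^{-1}\|_2\le2h^6$. The matrix $F=\sigma\Xi V_1^{-1}$, with row blocks $F_1,F_2$, therefore has norm at most $2h^{-9}$. Hence $\mathcal Y=\Gamma(T_1)$ with $T_1=(T_0+F_2)(I+F_1)^{-1}$, and
$$\|T_1-T_0\|_2=\|(F_2-T_0F_1)(I+F_1)^{-1}\|_2\le8h^{-3}\le h^{-2}.$$
The output is $\mathcal U=\Gamma(T)$ with $T=\Lambda_2T_1\Lambda_1^{-1}$.

*Outside the envelope.* Put $\kappa=1+\epsilon/2$ and $\eta=2h^{-2}$. Let $\Pi_H$ and $\Pi_J$ be the coordinate projectors onto
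$$H=\{i:\lambda_i>\kappa\},\qquad J=\{i:\lambda_i<1/\kappa\}.$$
Since $\log\kappa\ge0.4\epsilon$, we have $\kappa^{-\beta}\le h^{-8}$. By (2), both $T_0\Pi_H$ and $\Pi_JT_0$ have norm at most $h^{-2}$. Thus $T_1\Pi_H$ and $\Pi_JT_1$ have norm at most $\eta$.

For all $x$ and $y$, the vector $(x,Tx)$ lies in $\mathcal U$ and the vector $(-T^\top y,y)$ is orthogonal to $\mathcal U$. Consequently
$$\|QA^{1/2}\Pi_H\|_2\le\|\Lambda_2T_1\Pi_H\Lambda_1^{-1/2}\|_2\le\eta,\qquad \|P_{\mathcal U}\Pi_J\|_2\le\|\Pi_JT\|_2\le\eta.\tag{3}$$

*Eigenvalues of the residual.* Let $n_0=d-k-|J|$. The inequality $A\preceq A\Pi_H+\kappa I$ and (3) give $\|QAQ\|_2\le\kappa+\eta^2$. For $i\le n_0$ we have $\lambda_{k+i}\ge1/\kappa$, and so $\lambda_i(QAQ)\le\kappa^2\lambda_{k+i}+\eta^2$.

Now let $i>n_0$. From $A\preceq A\Pi_H+\kappa(I-\Pi_J)+A\Pi_J$ we obtain
$$QAQ\preceq\eta^2I+\kappa\,Q(I-\Pi_J)Q+QA\Pi_JQ.$$
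By (3), $\Pi_JQ\Pi_J\succeq(1-\eta^2)\Pi_J$. Hence $Q\Pi_JQ$ has $|J|$ eigenvalues that are at least $1-\eta^2$. Since $Q$ has rank $d-k$, the matrix $Q(I-\Pi_J)Q$ has at most $n_0$ eigenvalues above $\eta^2$. Weyl's inequality gives
$$\lambda_i(QAQ)\le(1+\kappa)\eta^2+\lambda_{i-n_0}(A\Pi_J)\le4\eta^2+\lambda_{k+i}.$$
As $4\eta^2=16h^{-4}$, the lemma follows. ∎

**Proof of Lemma 3.2.** Start from the partial fraction expansion
$$f(x):=\frac1{1+x^\beta}=\frac1\beta\sum_{\zeta^\beta=-1}\frac\zeta{\zeta-x}.$$
The roots are $e^{\pm i\psi}$, where $\psi\in(0,\pi)$ is an odd multiple of $\pi/\beta$. We use the elementary bound
$$|e^{i\psi}-x|\ge\psi/\pi\qquad(0<\psi<\pi,\ x\ge0).\tag{4}$$

Keep the terms with $\psi\le m/\beta$ unchanged. There are at most $2m$ of them. Cover the remaining angles by the intervals $(c,1.1c]$, where $c=1.1^jm/\beta<\pi$ and $j\ge0$ is an integer. There are $O(\log(2+\beta/m))$ such intervals.

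For $\zeta=e^{i\psi}$ with $\psi\in(c,1.1c]$, put $\omega=e^{ic}$ and write
$$\frac1{\zeta-x}=\sum_{l=0}^{m-1}\frac{(\omega-\zeta)^l}{(\omega-x)^{l+1}}+\left(\frac{\omega-\zeta}{\omega-x}\right)^m\frac1{\zeta-x}.$$
By (4), $|\omega-\zeta|/|\omega-x|\le0.1\pi<1/2$ and $|\zeta-x|\ge1/\beta$. So the last term has modulus at most $\beta2^{-m}$. Drop it, and treat the conjugate roots in the same way.

The result is a real rational function $\phi$ with non-real poles. Each interval contributes two poles of order at most $m$, so $\phi$ has degree at most $q=O(m\log(2+\beta/m))$. Moreover, $|\phi-f|\le\xi:=\beta2^{-m}$ on $[0,\infty)$. Define
$$r=\frac{1-\phi+2\xi}{\phi+2\xi}=\frac{1-f+e_1}{f+e_2},\qquad e_1(x),e_2(x)\in[\xi,3\xi].$$
Clearing the denominator of $\phi$ gives polynomials $r_1,r_2$ of degree at most $q$ without zeros on $[0,\infty)$. For $x\le1$ we have $f\ge1/2$ and $x^\beta=(1-f)/f$. Therefore
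$$|r-x^\beta|=\frac{|e_1f-e_2(1-f)|}{f(f+e_2)}\le\frac{3\xi}f\le6\xi.$$
Exchanging the roles of $f$ and $1-f$ proves the bound for $x\ge1$. ∎

**Proof of Lemma 3.3.** (a) A unit vector $(x,Tx)$ is within $\|T-T'\|_2$ of $\Gamma(T')$. So every principal angle between the two subspaces has sine at most $\|T-T'\|_2$. The bases $V,V'$ of principal vectors then satisfy $\|V-V'\|_F\le\sqrt{2k}\,\|T-T'\|_2$. By Pinsker's inequality, the laws of $V+\sigma\Xi$ and $V'+\sigma\Xi$ are within TV distance $\|V-V'\|_F/(2\sigma)$. Taking ranges does not increase this distance.

(b) Choose orthonormal bases of $\mathcal W$ and $\mathcal W'$ that differ in at most $q$ columns. Add the same matrix $\sigma\Xi$ to both, and apply Lemma C.1. ∎

**Proof of Theorem 2.1.** *Accuracy.* By Lemma 3.1, the $i$-th singular value of $A^{1/2}Q$ is at most
$$(1+\epsilon/2)\sqrt{\lambda_{k+i}}+4h^{-2}\sqrt{\lambda_{k+1}}.$$
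A unitarily invariant norm is monotone and subadditive in the vector of singular values. After normalization, it lies between the spectral and nuclear norms. The approximation ratio is therefore at most $1+\epsilon/2+4dh^{-2}\le1+\epsilon$.

*Sensitivity.* Let $A'=A+aa^\top$. If $\operatorname{rank}(A')\le k$, Lemma C.4 gives a coupling with distance at most one. Otherwise $\operatorname{rank}(A)\ge k$, and both outputs are given by steps 1–3. Scale both matrices so that $\lambda_k(A)=1$. Interlacing gives
$$\lambda_{k+1}(A)\le\lambda_{k+1}(A')\le1\le\lambda_k(A').\tag{5}$$

Apply Lemma 3.2 with $m=\lceil\log_2(6\beta h^{27})\rceil$. Then $\alpha\le h^{-27}$, $m=\Theta(\log h)$ and $\beta/m=O(1/\epsilon)$. Hence $q=O(\log\frac1\epsilon\log h)$. Using the same $G$ for both matrices, define
$$\mathcal W=\operatorname{Range}(r(A)G),\qquad\mathcal W'=\operatorname{Range}(r(A')G).$$
Lemmas C.1 and C.2 give $\operatorname{dist}(\mathcal W,\mathcal W')\le q$. By Lemma 3.3(b), we can draw $\mathcal Z\sim\nu(\mathcal W)$ and $\mathcal Z'\sim\nu(\mathcal W')$ with $\operatorname{dist}(\mathcal Z,\mathcal Z')\le q$.

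In the eigenbasis of $A$ we have $\mathcal W=\Gamma\big(r(\Lambda_2)Mr(\Lambda_1)^{-1}\big)$. By (5) and Lemma 3.2,
$$\|r(\Lambda_2)Mr(\Lambda_1)^{-1}-T_0\|_2\le3\alpha\|M\|_2.$$
Lemmas 3.3(a) and C.3 now bound the TV distance between the laws of $\mathcal Y$ and $\mathcal Z$ by
$$2h^{-2}+3\sqrt k\,\alpha h^6/\sigma\le3h^{-2}.$$
By (5), the same argument applies to $\mathcal Y'$ and $\mathcal Z'$ in the eigenbasis of $A'$. Glue the two maximal couplings to the coupling of $(\mathcal Z,\mathcal Z')$. This gives $\operatorname{dist}(\mathcal Y,\mathcal Y')\le q$ except with probability $6h^{-2}\le\delta/k$.

Finally, $A$ and $A'$ agree on $\mathcal Y\cap\mathcal Y'\cap a^\perp$, and $A$ is almost surely injective on $\mathcal Y$. Thus $\operatorname{dist}(A\mathcal Y,A'\mathcal Y')\le\operatorname{dist}(\mathcal Y,\mathcal Y')+1$, which proves (1). ∎

### A.2 Proof of Theorem 2.2

We first reduce the dimension with a Gaussian range finder [Sarlós, 2006; Halko et al., 2011]. Put $p=k+1+\lceil4k/(\epsilon\delta)\rceil$. If $p\ge d$, Theorem 2.1 already suffices, so assume $p<d$.

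If $\operatorname{rank}(A)\le p$, let $\mathcal R$ be a uniformly random $p$-dimensional subspace containing $\operatorname{Range}(A)$. Otherwise let $\mathcal R=\operatorname{Range}(A^{1/2}\Omega)$, where $\Omega$ is a $d\times p$ Gaussian matrix. The two rules agree almost surely at rank $p$.

Let $R$ be an orthonormal basis of $\mathcal R$. Run the learner of Theorem 2.1 on $B=R^\top AR$ with parameters $(\epsilon/2,\delta/3)$ to obtain $\mathcal U_0\subset\mathbb R^p$. Output $R\,\mathcal U_0$. By equivariance, the output law does not depend on the choice of $R$.

*Accuracy.* Let $\tau=\sum_{i>k}\lambda_i$, and let $\tau_{\mathcal R}$ be the least squared Frobenius error of a $k$-dimensional subspace of $\mathcal R$. The squared error of the output equals
$$(\operatorname{tr}A-\operatorname{tr}B)+\|B^{1/2}(I-P_{\mathcal U_0})\|_F^2.$$
The first term is non-negative and is the same for every subspace of $\mathcal R$. So, with probability at least $1-\delta/3$, the squared error is at most $(1+\epsilon/2)^2\tau_{\mathcal R}$.

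If $\operatorname{rank}(A)\le p$, then $\tau_{\mathcal R}=\tau$. Otherwise, work in an eigenbasis and split $\Omega$ into its first $k$ rows $\Omega_1$ and the remaining rows $\Omega_2$. The $k$ columns of $Y=A^{1/2}\Omega\Omega_1^+$ lie in $\mathcal R$. Therefore
$$\tau_{\mathcal R}\le\|A^{1/2}-[Y,0]\|_F^2=\tau+\|\Lambda_2^{1/2}\Omega_2\Omega_1^+\|_F^2.$$
The inverse Wishart identity $\mathbb E\|\Omega_1^+\|_F^2=k/(p-k-1)$ shows that the last term has mean $\tau k/(p-k-1)\le\epsilon\delta\tau/4$. By Markov's inequality, $\tau_{\mathcal R}\le(1+\epsilon/2)\tau$ with probability at least $1-\delta/2$. The approximation ratio is then at most $(1+\epsilon/2)(1+\epsilon/4)\le1+\epsilon$.

*Sensitivity.* Let $A'=A+aa^\top$. We can couple $\mathcal R$ and $\mathcal R'$ so that they share at least $p-1$ dimensions. If $\operatorname{rank}(A')\le p$, this is Lemma C.4. Otherwise let $z\in\mathbb R^p$ be an independent Gaussian vector. The columns of $A^{1/2}\Omega+az^\top$ are i.i.d. $\mathcal N(0,A')$, and Lemma C.1 applies.

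Choose bases $R,R'$ that differ only in their last column. Then $B'-B$ is the sum of a rank-one matrix and a matrix supported on one row and one column, so it has rank at most three. By Lemma C.5, Theorem 2.1 and gluing, we can couple the inner outputs so that
$$\operatorname{dist}(\mathcal U_0,\mathcal U_0')\le3C_0\log\frac2\epsilon\,\log\frac{6p}{\epsilon\delta}$$
except with probability $\delta/k$. Since $R-R'$ has rank at most one, $\operatorname{dist}(R\,\mathcal U_0,R'\mathcal U_0')\le\operatorname{dist}(\mathcal U_0,\mathcal U_0')+1$. The bound $p=O(k/(\epsilon\delta))$ completes the proof. ∎

### A.3 Proof of Theorem 2.3

**Proof of Lemma 3.4.** We have $\gamma/2\le x_i\le1/2$. Since $x_i-x_{i+1}=x_{i+1}(e^{\ell/N}-1)$, any two diagonal entries of $C$ differ by at least $g:=\gamma/(2N)$. Put
$$t^2=\frac g{8N^2}=\frac\gamma{16N^3},\qquad a=t(1,\dots,1)^\top\in\mathbb R^{2N},\qquad B=C+aa^\top.$$
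Let $1+y_1\ge\dots\ge1+y_N$ be the top eigenvalues of $B$, with orthonormal eigenvectors $W=[w_1,\dots,w_N]$. By Weyl's inequality,
$$0\le y_j-x_j\le\|a\|_2^2=\frac g{4N}.\tag{6}$$
Define $S=2WW^\top-I$ and $b=Sa$. The matrix $S$ is symmetric and orthogonal, and it commutes with $B$. Hence $B=SBS=SCS+bb^\top$. It remains to bound the singular values.

*Reduction to a Cauchy matrix.* Put $c_j=a^\top w_j$, so that $|c_j|\le t\sqrt{2N}$. The eigenvalue equation reads
$$(1+y_j-C_{ll})\,w_j(l)=tc_j.\tag{7}$$
For $l\ne j$, the factor on the left has modulus at least $3g/4$. Therefore
$$\sum_{l\ne j}|w_j(l)|\le\frac{8Nt^2\sqrt{2N}}{3g}=\frac{\sqrt{2N}}{3N}\le\frac12.$$
It follows that $|w_j(j)|\ge\sqrt3/2$, and so $|c_j|\ge t(\sqrt3-1)/2\ge t/3$.

Let $W_1,W_2$ be the top and bottom $N\times N$ blocks of $W$. By (7),
$$W_2=t\,Z\operatorname{diag}(c_1,\dots,c_N),\qquad Z_{ij}=\frac1{x_i+y_j}.$$
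The entries of $Z$ are at most $1/\gamma$, so $\|W_2\|_2\le t^2\sqrt{2N}\,N/\gamma<1/2$. Hence $\sigma_{\min}(W_1)\ge\sqrt3/2$. The off-diagonal blocks of $S$ are $2W_1W_2^\top$ and its transpose. Their singular values are thus at least
$$\sigma_{\min}(W_2)\ge\frac{t^2}{3\|Z^{-1}\|_2}.\tag{8}$$

*The inverse of $Z$.* The Cauchy inversion formula [Schechter, 1959] states that
$$(Z^{-1})_{ji}=\frac{(x_i+y_i)(x_j+y_j)}{x_i+y_j}\prod_{l\ne i}\frac{x_i+y_l}{x_i-x_l}\prod_{l\ne j}\frac{x_l+y_j}{y_j-y_l}.$$
By (6) we have $y_j\le1.25x_j$, so the first factor is at most $3$. Also by (6), the two products together exceed in modulus their values at $y=x$ by a factor of at most
$$\left(1+\frac1{4N}\right)^{2N}\left(1-\frac1{4N}\right)^{-N}\le3.$$
At $y=x$, the logarithm of the modulus of each product is at most
$$2\sum_{j\ge1}\log\coth\frac{j\ell}{2N}\le\frac{4N}\ell\int_0^\infty\log\coth u\,du=\frac{\pi^2N}{2\ell}.$$
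So every entry of $Z^{-1}$ has modulus at most $9e^{10N/\ell}$, and $\|Z^{-1}\|_2\le9Ne^{10N/\ell}$. Substituting into (8) gives the lower bound $s$. ∎

**Proof of Theorem 2.3.** Put $K=k/\epsilon$ in the Frobenius case and $K=d$ in the spectral case. In both cases $K\ge1/\epsilon$. Let $K_0\ge e^{100}$ be a sufficiently large absolute constant.

*Step 0: bounded $K$.* Consider the projectors onto $\operatorname{span}(e_1,\dots,e_k)$ and $\operatorname{span}(e_2,\dots,e_{k+1})$. They are two updates apart, and the only accurate output for each is its range. So $2\operatorname{sens}(\mu)\ge0.8$. For small enough $c_0$, this proves the theorem when $K<K_0$. From now on assume $K\ge K_0$.

*Step 1: symmetrization.* Replace $\mu_A$ by the law of $O^\top\mathcal U$, where $O$ is a Haar orthogonal matrix and $\mathcal U\sim\mu_{OAO^\top}$. This preserves accuracy and does not increase sensitivity. We may therefore assume that $\mu$ is orthogonally equivariant.

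Let $\mathcal G$ be the event that the output is accurate, and let $\Phi$ be either $P_{\mathcal U}$ or $I-P_{\mathcal U}$. Suppose $v$ is a unit vector in a $D$-dimensional eigenspace $\mathcal H$ of $A$. Orthogonal transformations of $\mathcal H$ preserve both $\mu_A$ and $\mathcal G$. Hence
$$\mathbb E\left[\|\Phi v\|_2^2\,\mathbf 1_{\mathcal G}\right]=\frac1D\,\mathbb E\left[\|\Phi P_{\mathcal H}\|_F^2\,\mathbf 1_{\mathcal G}\right].\tag{9}$$

*Step 2: parameters.* Apply Lemma 3.4 with
$$\ell=1+\frac1{10}\log\frac1\epsilon,\qquad N=\min\left\{k,\left\lfloor\frac{\ell\log K}{100}\right\rfloor\right\}\ge1.$$
Since $\epsilon\le1/100$, we have $\gamma=e^{-\ell}\ge12\epsilon$. Put $\rho^2=80N^2/(\gamma K)$. We claim that
$$2\rho<\tfrac12\sqrt\gamma\,s.\tag{10}$$
This is equivalent to $K>1280\cdot432^2\,N^{10}\gamma^{-4}e^{20N/\ell}$. It holds for $K\ge K_0$, because $N\le\log^2K$, $\gamma^{-4}\le e^4K^{0.4}$ and $e^{20N/\ell}\le K^{0.2}$.

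*Step 3: the instances.* Let $\mathcal T$ and $\mathcal B$ be the spans of the first and last $N$ coordinates of $\mathbb R^{2N}\subseteq\mathbb R^d$. We take
$$A=C\oplus\Delta,\qquad A'=SCS\oplus\Delta,$$
with a diagonal matrix $\Delta$ specified below. By Lemma 3.4, $A$ and $A'$ are two updates apart. Define
$$(\Phi,\mathcal E,\mathcal F)=\begin{cases}(P_{\mathcal U},\ \mathcal B,\ \mathcal T)&\text{in the spectral case},\\ (I-P_{\mathcal U},\ \mathcal T,\ \mathcal B)&\text{in the Frobenius case}.\end{cases}$$
We show that, with probability at least $0.8$ under $\mu_A$, both of the following hold.

- **(E1)** $\|\Phi v\|_2\le\rho\|v\|_2$ for all $v\in\mathcal E$.
- **(E2)** $\|\Phi u\|_2\ge\frac12\sqrt\gamma\,\|u\|_2$ for all $u$ in some subspace of $\mathcal F$ of dimension at least $N/2$.

By Markov's inequality, it suffices to show that $\mathcal G$ implies (E2) and that
$$\mathbb E\left[\|\Phi P_{\mathcal E}\|_F^2\,\mathbf 1_{\mathcal G}\right]\le\frac{8N^2}{\gamma K}=\frac{\rho^2}{10}.\tag{11}$$
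Write $Q=I-P_{\mathcal U}$.

*Spectral case.* Put $D=\lfloor(d-k)/N\rfloor\ge d/(4N)$. Let $\Delta$ contain $k-N$ entries equal to $2k$, then $D-1$ copies of each $1-x_i$, and zeros elsewhere. Then $\lambda_{k+1}(A)=1-\gamma/2$. On $\mathcal G$,
$$\|QA^{1/2}\|_2^2\le(1+\epsilon)^2(1-\gamma/2)\le1.$$
A unit vector $u\in\mathcal T$ equals $A^{1/2}z$ for some $z$ with $\|z\|_2^2\le(1+\gamma/2)^{-1}$. So $\|Qu\|_2^2\le(1+\gamma/2)^{-1}$, and therefore $\|P_{\mathcal U}u\|_2^2\ge\gamma/4$. This proves (E2).

Similarly, each unit eigenvector $u$ with eigenvalue $2k$ has $\|Qu\|_2^2\le1/(2k)$. Since $\operatorname{tr}P_{\mathcal U}=k$, the trace of $P_{\mathcal U}$ over all the other eigenspaces is at most $N+1\le2N$. Summing (9) over the $N$ coordinate vectors of $\mathcal B$ bounds the left side of (11) by $2N/D\le8N^2/d$.

*Frobenius case.* Put $D=\lfloor k/N\rfloor\ge k/(2N)$. Let $\Delta$ contain $D-1$ copies of each $1+x_i$, then $k-ND$ entries equal to $2$, and zeros elsewhere. This is possible because $k+N\le d$. Then $\lambda_k-\lambda_{k+1}=\gamma$ and $\tau:=\sum_{i>k}\lambda_i\le N$.

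Let $P_*$ project onto the top $k$ eigenvectors of $A$, and put $w=\|QP_*\|_F^2=\|P_{\mathcal U}(I-P_*)\|_F^2$. On $\mathcal G$,
$$\gamma w\le\operatorname{tr}(QA)-\tau\le3\epsilon N.$$
Thus $\|P_{\mathcal U}P_{\mathcal B}\|_F^2\le w\le N/4$. At most $N/2$ squared singular values of $P_{\mathcal U}P_{\mathcal B}$ can exceed $1/2$, which proves (E2). Summing (9) over the $N$ coordinate vectors of $\mathcal T$ bounds the left side of (11) by $3\epsilon N/(\gamma D)\le6N^2/(\gamma K)$.

*Step 4: conclusion.* The matrix $A'$ is obtained by conjugating $A$ with $S\oplus I$. By equivariance, its output satisfies (E1) and (E2) with probability at least $0.8$, with $\Phi'$, $\mathcal E'=S\mathcal E$ and $\mathcal F'=S\mathcal F$ in place of $\Phi$, $\mathcal E$ and $\mathcal F$. Under any coupling of $\mu_A$ and $\mu_{A'}$, all four properties hold together with probability at least $0.6$. Assume they do.

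By Lemma 3.4, $P_{\mathcal F'}$ maps $\mathcal E$ bijectively onto $\mathcal F'$, and $\|P_{\mathcal F'}v\|_2\ge s\|v\|_2$ on $\mathcal E$. Let $\mathcal E_0\subseteq\mathcal E$ be the preimage of the subspace of $\mathcal F'$ given by (E2). Then $\dim\mathcal E_0\ge N/2$. A unit vector $v\in\mathcal E_0$ decomposes as $P_{\mathcal F'}v+P_{\mathcal E'}v$, so by (10),
$$\|\Phi'v\|_2\ge\tfrac12\sqrt\gamma\,s-\rho>\rho\ge\|\Phi v\|_2.$$
Hence $\Phi-\Phi'=\pm(P_{\mathcal U}-P_{\mathcal U'})$ is injective on $\mathcal E_0$. Lemma C.1 gives $\operatorname{dist}(\mathcal U,\mathcal U')\ge N/4$.

Gluing optimal couplings along the two updates yields $2\operatorname{sens}(\mu)\ge0.6\cdot N/4$. Since $N\ge\frac1{2000}\min\{k,\log\frac1\epsilon\log K\}$, the theorem follows. ∎

To prove Remark 2.2, conjugate $A$, $A+aa^\top$ and $A'$ by one Haar orthogonal matrix, run the algorithm through these three matrices, and rotate its outputs back. The first and last outputs are within TV distance $0.1$ of the symmetrized laws. So the event of Step 4 has probability at least $0.4$. In Step 0, the probability $0.8$ similarly becomes $0.6$. Only the constant $c_0$ changes.

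## B Proof of corollaries

**Proof of Corollary 2.1.** The upper bounds are Theorems 2.1 and 2.2 with $\delta=0.1$. For the second row, note that $\log(d/\epsilon)\le2\log d$ when $\epsilon\ge1/d$. The first two lower bounds are Theorem 2.3. For the third, use part 2 of that theorem when $\epsilon\ge1/d$. When $\epsilon<1/d$, use part 1 together with $\log(k/\epsilon)\ge\frac12\log(d/\epsilon)$. ∎

**Proof of Corollary 2.2.** We may assume $j\le d$. Use Theorem 2.1 with failure parameter $\delta'=\delta/(4dT)$, and draw $\mathcal U_0\sim\mu_{A_0}$. By Lemma C.5, each update splits into at most $j$ rank-one steps. At each step, sample the new subspace from the coupling in (1), conditionally on the current subspace. By induction, $\mathcal U_t\sim\mu_{A_t}$, and each consecutive pair has the law of that coupling. The total failure probability is at most $(T+1)\delta'+Tj\delta'/k\le\delta$. ∎

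**Proof of Corollary 2.3.** The learner is scale-invariant, so we may ignore the normalization of the covariance. Deleting a record $x$ subtracts $xx^\top$ from the uncentered scatter matrix. For $n$ records, it subtracts $\frac{n-1}n(x-\bar x)(x-\bar x)^\top$ from the centered scatter matrix, where $\bar x$ is the mean of the remaining records. In either case, sample conditionally from the coupling of Theorem 2.2. ∎

## C Technical lemmas

**Lemma C.1 (Distance and rank).** For $k$-dimensional subspaces, $\operatorname{rank}(P_{\mathcal U}-P_{\mathcal V})\le2\operatorname{dist}(\mathcal U,\mathcal V)$. If $Y,Y'\in\mathbb R^{d\times k}$ have full column rank, then $\operatorname{dist}(\operatorname{Range}Y,\operatorname{Range}Y')\le\operatorname{rank}(Y-Y')$.

*Proof.* For the first claim, subtract $P_{\mathcal U\cap\mathcal V}$ from both projectors. For the second, $Y$ maps the kernel of $Y-Y'$ injectively into the intersection of the ranges. ∎

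**Lemma C.2 (Bernstein and Van Loan, 2000).** Let $A$ be PSD and $A'=A+aa^\top$. Let $r=r_1/r_2$, where $r_1,r_2$ are polynomials of degree at most $q$ and $r_2$ has no zero on $[0,\infty)$. Then $\operatorname{rank}(r(A')-r(A))\le q$.

*Proof.* We have $(A')^j-A^j=\sum_{i<j}A^iaa^\top(A')^{j-1-i}$. So for any polynomial $f$ of degree at most $q$, the range of $f(A')-f(A)$ lies in $\operatorname{span}(a,Aa,\dots,A^{q-1}a)$. The same is then true of
$$r_2(A)\big(r(A')-r(A)\big)=\big(r_2(A)-r_2(A')\big)r(A')+\big(r_1(A')-r_1(A)\big).$$
Since $r_2(A)$ is invertible, the claim follows. ∎

**Lemma C.3 (Gaussian bounds).** Let $G$ be a $d\times k$ Gaussian matrix with top $k\times k$ block $G_1$ and bottom block $G_2$. For $h\ge d$,
$$\Pr[\|G\|_2>h^2]\le h^{-2},\qquad\Pr[\|G_2G_1^{-1}\|_2>h^6]\le2h^{-2}.$$

*Proof.* The first bound is Markov's inequality, since $\mathbb E\|G\|_F^2=dk\le h^2$. The norm of each row of $G_1^{-1}$ is the reciprocal of the distance from one column of $G_1$ to the span of the others. That distance is distributed as $|\mathcal N(0,1)|$. A union bound gives $\Pr[\|G_1^{-1}\|_F>h^4]\le k^{3/2}h^{-4}\le h^{-2}$. Combining this with the first bound proves the second. ∎

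**Lemma C.4 (Random completion).** Suppose $A$ is PSD and $\operatorname{rank}(A+aa^\top)\le p$. Uniformly random $p$-dimensional subspaces containing $\operatorname{Range}(A)$ and $\operatorname{Range}(A+aa^\top)$, respectively, can be coupled to share at least $p-1$ dimensions.

*Proof.* The second range contains the first and has at most one more dimension. Complete both using initial segments of the same sequence of independent Gaussian vectors. ∎

**Lemma C.5 (Paths of updates).** If $B$ and $B'$ are PSD and $\operatorname{rank}(B'-B)\le j$, then $B'$ can be reached from $B$ by at most $j$ updates $\pm aa^\top$ through PSD matrices.

*Proof.* In the spectral decomposition of $B'-B$, apply the positive terms first and the negative terms afterwards. Every intermediate matrix dominates $B$ or $B'$. ∎
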